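# Just beyond the loss of balance, the mean-field von Mises ring responds with a predictable number of sharp peaks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The population response of a balanced ring network is the deconvolution of its external input by its connectivity. For von Mises tuning this gives a series of Bessel ratios (Soltanipour, Treue & Wolf, 2025), which diverges once the input concentration $\kappa_\mu$ exceeds the connectivity concentration $\kappa_p$. Here we ask what the divergent series still says about the response. We use stationary mean-field theory for one inhibitory population at infinite in-degree, with a ratio $\beta>0$ of untuned to tuned input. For $\kappa_\mu>\kappa_p$ the response consists of $M$ point-like peaks. It is the same for all monotone transfer functions that rise from zero to infinity, and for subthreshold Gauss–Rice neurons in a low-contrast limit. As $\kappa_\mu\downarrow\kappa_p$ at fixed $\kappa_p$ and $\beta$, we prove

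$$M=\left\lfloor \frac{\pi}{2}\sqrt{\beta\,\frac{\kappa_\mu+\kappa_p}{\kappa_\mu-\kappa_p}}-\beta+o(1)\right\rfloor ,$$

and we find the limiting positions and weights of the activity near the stimulus. We also obtain the count for weak modulation, and the exact condition for a single peak. In both limits the count is set by the number of terms of the divergent series that are compatible with nonnegative firing rates.

## Introduction

Ring models describe how recurrent circuits shape selectivity for an angular variable [1]. In their balanced version each neuron receives $K$ inputs of strength $1/\sqrt K$, and recurrent inhibition must cancel the external drive at every angle [2, 3]. Soltanipour, Treue and Wolf solved this cancellation condition for von Mises input and connectivity [4]. Their profile is independent of the neuron model and sharpens as the two tuning widths approach each other. For input narrower than the connectivity, their series diverges and they obtain no profile.

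This obstruction was identified for Gaussian kernels by Rosenbaum and Doiron [5]. They found peak rates that grow with network size, and described them by a linear theory that holds until it predicts negative rates. Ebsch and Rosenbaum developed the linear theory further [6, 7]. Baker, Zhu and Rosenbaum showed that a network which cannot balance becomes *semi-balanced*: some neurons are silenced by excess inhibition, and the others stay balanced [8]. A related quadratic program for firing rates appears in [9].

Problems of the same form occur in other fields. In competition models, convexity gives a unique stable distribution of species [10], and analyticity generically rules out a continuum of them [11]. Analyticity also makes optimal channel inputs discrete [12], and counting complex zeros bounds the number of atoms in such problems [13, 14]. We use all three ideas. These arguments give finiteness and upper bounds. To our knowledge, neither the number of peaks of a semi-balanced ring nor its order of growth has been determined.

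Here we compute this number in two limits of the mean-field von Mises ring with a positive untuned input: near the loss of balance, and for weak modulation. In both, $K\to\infty$ is taken first. The upper and lower bounds agree to the integer, except in vanishing windows around the transitions, where they differ by one. The number diverges at the boundary of the balanced regime, so a single-peaked stimulus can evoke arbitrarily many response peaks. Each derivation below ends with its result in a box.

## Results

### Von Mises ring with narrow input

We use the network of [4] with the angle $x=2\phi\in(-\pi,\pi]$. Let $B_j$ be the modified Bessel functions, and put

$$w(x)=\frac{e^{\kappa_p\cos x}}{B_0(\kappa_p)},\qquad h(x)=\beta+\frac{e^{\kappa_\mu\cos x}}{B_0(\kappa_\mu)},\qquad \beta=\frac{I_{0v}}{I_{\mu v}} .$$

Here $I_{0v},I_{\mu v}>0$ are the untuned and tuned input amplitudes. Throughout, $\kappa_\mu>\kappa_p>0$, and

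$$r=\frac{\kappa_\mu}{\kappa_p},\qquad s=\frac{r-1}{r+1},\qquad \Delta=\kappa_\mu^2-\kappa_p^2 .$$

Synapses have strength $-J_0/\sqrt K$. We write the mean firing rate as $\nu=\varepsilon\rho$, with contrast $\varepsilon=I_{\mu v}/J_0$, and identify a profile $\rho(x)$ with the measure $\rho(x)\,dx/2\pi$. The mean input current is

$$I_c=-\sqrt K\,I_{\mu v}\,R,\qquad R=w*\rho-h , \tag{1}$$

so $R$ is the excess inhibition. With $\hat\rho_j=\int e^{-ijx}d\rho$ and $\hat w_j=B_j(\kappa_p)/B_0(\kappa_p)>0$, its Fourier coefficients are

$$\hat R_j=\hat w_jd_j,\qquad d_j=\hat\rho_j-c_j,\qquad c_j=\beta\delta_{j0}+\frac{B_j(\kappa_\mu)B_0(\kappa_p)}{B_j(\kappa_p)B_0(\kappa_\mu)} . \tag{2}$$

The Bessel series of [4] is $\sum_jc_je^{ijx}$.

For $j\ge0$ write $B_j(\kappa)=(\kappa/2)^jb_j(\kappa)/j!$. The power series of $B_j$ gives

$$1\le b_{j+1}\le b_j\le B_0,\qquad b_j'(\kappa)=\frac{\kappa\,b_{j+1}(\kappa)}{2(j+1)} . \tag{3}$$

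Integrating $b_j'/b_j$ from $\kappa_p$ to $\kappa_\mu$ yields

$$c_j=\beta\delta_{j0}+r^{|j|}e^{\xi_j-\xi_0},\qquad 0\le\xi_j\le\frac{\Delta}{4(|j|+1)} . \tag{4}$$

Thus $c_j\to\infty$, and no finite measure makes $R$ vanish identically.

### The semi-balanced profile

On the ring, the semi-balance conditions of [8] ask for a finite measure with

$$\rho\ge0,\qquad R\ge0,\qquad \int R\,d\rho=0 . \tag{5}$$

We first solve (5), and then derive it from the finite-$K$ equations. Consider

$$E(\rho)=\sum_j\hat w_j|\hat\rho_j-c_j|^2=\int w*\rho\,d\rho-2\int h\,d\rho+\text{const}. \tag{6}$$

The sum converges because $\hat w_j$ decays factorially. On nonnegative measures, $E$ is weakly continuous and strictly convex. It tends to infinity with the total mass, since $\min w>0$. It therefore has a unique minimizer, which is even. The identity

$$E(\rho')-E(\rho)=2\int R\,d(\rho'-\rho)+\sum_j\hat w_j|\hat\rho'_j-\hat\rho_j|^2$$

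shows that minimizing $E$ is equivalent to (5).

From now on $\rho$ denotes this solution. Its excess inhibition is analytic and not identically zero, so it has finitely many zeros. Hence $\rho$ consists of finitely many atoms, which we call peaks. There is at least one, because $h>0$.

A single peak must lie at $0$ or $\pi$. A peak at $\pi$ would give $R(0)<R(\pi)=0$, which is excluded. A peak at $0$, with its mass fixed by $R(0)=0$, solves (5) exactly when $h/w$ is maximal at $0$. The ratio $h/w$ is proportional to

$$\beta e^{-\kappa_p\cos x}+e^{(\kappa_\mu-\kappa_p)\cos x}/B_0(\kappa_\mu).$$

This is convex in $\cos x$, so it suffices to compare $x=0$ with $x=\pi$. For all $\kappa_\mu>\kappa_p$ we obtain

$$\boxed{\begin{gathered}\text{Eq. (5) has exactly one solution. It consists of }M<\infty\text{ peaks, and}\\ M=1\iff \sinh(\kappa_\mu-\kappa_p)\ge\beta\,B_0(\kappa_\mu)\sinh\kappa_p .\end{gathered}} \tag{7}$$

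At equality, the excess inhibition also vanishes at the orientation orthogonal to the stimulus.

### Universality of the profile

Fix $\kappa_p,\kappa_\mu,\beta$, and let $\rho_K\ge0$ be continuous profiles with excess inhibition $R_K$. Suppose that inhibited neurons fall silent, in the sense that

$$\rho_K\to0\quad\text{uniformly on }\{R_K\ge\eta\},\quad\text{for every }\eta>0 . \tag{8}$$

The masses are then eventually bounded, because a mass above $(1+\max h)/\min w$ would give $R_K\ge1$ everywhere. Along a subsequence, $\rho_K\to\rho_\infty$ weakly and $R_K\to R_\infty$ uniformly. By (8), $\rho_\infty$ has no mass where $R_\infty>0$. To prove $\rho_K\to\rho$, it is therefore enough to check (8) and $R_\infty\ge0$.

#### Unbounded transfer functions

At fixed $I_{\mu v}$ and $J_0$, suppose the stationary rates satisfy $f_-(I_c)\le\nu\le f_+(I_c)$. Here $f_\pm$ are fixed, nonnegative and nondecreasing, with $f_+(-\infty)=0$ and $f_-(\infty)=\infty$. This includes threshold-linear and rectified power-law neurons.

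By (1), the upper bound gives (8). If $R_\infty$ were negative on an interval, the lower bound would make the mass diverge. Hence $\rho_K\to\rho$.

#### Gauss–Rice neurons

Gauss–Rice neurons have a maximal rate $\nu_m$ and need a separate argument. Let $q(x)$ be the second moment of the rates at angle $x$. The self-consistency equations [4, 15] are

$$\begin{gathered}\nu=\frac{\nu_m}{\sqrt{1+a}}\,e^{-D^2/(2+2a)},\qquad q=\frac{\nu_m^2}{\sqrt{1+2a}}\,e^{-D^2/(1+2a)},\\ a=\tau_q\frac{w*q}{w*\nu},\qquad D=\frac{\Psi_0-I_c}{\sigma_V},\qquad \sigma_V^2=\frac{J_0^2}{\tau_q}\,w*\nu .\end{gathered} \tag{9}$$

Here $a$ is the ratio of quenched to temporal variance. The threshold $\Psi_0$, the time constant $\tau_q$, and $\nu_m$ and $J_0$ are fixed. We call a solution *subthreshold* if $D\ge0$ everywhere. This is the rising branch of the transfer function.

Let the contrast satisfy $K^{-1/2}\ll\varepsilon\ll K^{-1/5}$. With $u=w*\rho_K=R_K+h$,

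$$D=\Lambda\,\frac{R_K+\psi}{\sqrt u},\qquad \Lambda=\sqrt{K\varepsilon\tau_q},\qquad \psi=\frac{\Psi_0}{\sqrt KJ_0\varepsilon}\to0 .$$

Modify (9) by replacing $D$ with $D_+=\max(D,0)$. Subthreshold solutions are unaffected. For large $K$, $D_+$ vanishes wherever $u\le\beta/2$, so it is continuous in $u\ge0$.

The modified equations define a continuous map

$$(u,a)\mapsto\bigl(w*\nu/\varepsilon,\ \tau_q\,(w*q)/(w*\nu)\bigr).$$

Since $0<\nu\le\nu_m$ and $q\le\nu_m\nu$, it preserves the continuous pairs with values in $[0,\nu_m/\varepsilon]\times[0,\tau_q\nu_m]$. Its image is uniformly Lipschitz, because $|w'|\le\kappa_pw$. Schauder's theorem gives a fixed point.

Take any sequence of fixed points. Where $R_K\ge\eta$, we have $D\ge\Lambda/C_\eta$ for large $K$. Since $\Lambda^2\gg1/\varepsilon$, (8) follows. The masses, and hence $|R_K''|$, are bounded.

Suppose $R_K+\psi\le0$ at a minimum point of $R_K$. Within distance $\Lambda^{-1/2}$ of that point we then have $R_K+\psi\le C/\Lambda$. There $D_+$ is bounded, so $\nu$ is bounded below. The mass of $\rho_K$ is then at least a constant times

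$$\varepsilon^{-1}\Lambda^{-1/2}\asymp(K\varepsilon^5)^{-1/4}\to\infty ,$$

a contradiction. Thus $R_K>-\psi$ for large $K$. The fixed points solve the unmodified equations, and $R_\infty\ge0$. Therefore

$$\boxed{\begin{gathered}\rho_K\to\rho\text{ weakly for the unbounded transfer functions above.}\\ \text{If }K^{-1/2}\ll\varepsilon\ll K^{-1/5},\text{ subthreshold Gauss–Rice solutions exist}\\ \text{for large }K,\text{ and every sequence of them has }\rho_K\to\rho .\end{gathered}} \tag{10}$$

For Gauss–Rice neurons the contrast has to tend to zero. At fixed $\varepsilon$, subthreshold solutions would still satisfy (8) and $R_K\ge-\psi$, and so would converge to $\rho$. Densities bounded by $\nu_m/\varepsilon$ cannot converge to atoms, so no such solutions exist at large $K$.

### Number of peaks

We determine $M$ in two limits:

- **Near-critical input:** $\kappa_\mu\downarrow\kappa_p$, with $\kappa_p$ and $\beta$ fixed.
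- **Weak modulation:** $\kappa_p\to0$, with $r$ and $\beta>s$ fixed.

For weak modulation with $\beta\le s$, Eq. (7) already gives $M=1$, since $s<r-1$.

Define

$$P(\vartheta)=\frac{r^2-1}{1-2r\cos\vartheta+r^2},\qquad L(\vartheta)=\int_0^1P(y\vartheta)\,dy=\frac2\vartheta\arctan\frac{\tan(\vartheta/2)}{s}. \tag{11}$$

We allow imaginary $\vartheta$ and regard both as functions of $\vartheta^2\in(-\log^2r,\pi^2)$. Both decrease strictly, $P$ from $\infty$ to $s$ and $L$ from $\infty$ to $1$. Let $\theta$ solve $P(\theta)=\beta$, and put

$$M_*=L(\theta),\qquad\text{where}\quad \tan^2\frac\theta2=\frac{s(1-\beta s)}{\beta-s}. \tag{12}$$

For near-critical input, $\tan(\theta/2)=\sqrt{s/\beta}\,(1+O(s))$. Using $\arctan y=\pi/2-\arctan(1/y)$ gives

$$M_*=\frac\pi2\sqrt{\frac\beta s}-\beta+O(\sqrt s). \tag{13}$$

Fix $0<\zeta<1/2$, with $\zeta<M_*-1$ in the case of weak modulation, and set

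$$n=\lfloor M_*-\zeta\rfloor,\qquad m=\lfloor M_*+\zeta\rfloor\in\{n,n+1\}.$$

We will show $n\le M\le m$. All statements below hold sufficiently close to the limit, and constants may depend on $\zeta$ and on the fixed parameters. In both limits $r^m$ stays bounded.

#### Loss of positivity of the Bessel coefficients

Let $T_\ell=(c_{j-k})_{0\le j,k<\ell}$. The Carathéodory–Toeplitz theorem [16] states that $T_\ell$ is positive semidefinite exactly when some nonnegative measure has the Fourier coefficients $c_j$ for $|j|<\ell$. We show that positivity is lost at $\ell=M_*$, with a margin: for some constant $\eta>0$,

$$v^*T_nv\ge\eta\|v\|_\infty^2\ \text{ for all }v,\qquad p^*T_{m+1}p\le-\eta\|p\|_\infty^2\ \text{ for some }p\ne0 . \tag{14}$$

Put $A_\ell=(r^{|j-k|})$ and $T_\ell^0=\beta\,\mathrm{Id}+A_\ell$. By (4), for $\ell\le m+1$ the entries of $T_\ell-e^{-\xi_0}T^0_\ell$ are $O(\Delta/(1+|j-k|))$. Hence

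$$\bigl|v^*T_\ell v-e^{-\xi_0}v^*T^0_\ell v\bigr|\le C\Delta\,\ell\log(2\ell)\,\|v\|_\infty^2=o(1)\|v\|_\infty^2 . \tag{15}$$

For near-critical input the last step uses $\Delta=O(s)$ and $\ell=O(s^{-1/2})$. Since $\xi_0\to0$, it suffices to prove (14) for $T^0$.

The matrix $A_\ell$ is the Kac–Murdock–Szegő matrix [17], here with $r>1$; see [18] for general parameters. We recall its diagonalization. For $\ell\ge2$ its inverse is $H/(1-r^2)$, where

$$(Hv)_j=(1+r^2)v_j-rv_{j-1}-rv_{j+1},\qquad v_{-1}=rv_0,\quad v_\ell=rv_{\ell-1}.$$

For $0<\vartheta<\pi$ let $\chi(\vartheta)=\arctan(s\cot(\vartheta/2))$. The sequence $v_j=\cos(\vartheta(j+\tfrac12)+\chi)$ satisfies the left boundary condition. By reflection, it also satisfies the right one if

$$\ell\vartheta+2\chi(\vartheta)=k\pi,\qquad k\in\mathbb Z . \tag{16}$$

It is then an eigenvector of $A_\ell$ with eigenvalue $-P(\vartheta)$.

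For $k=2,\dots,\ell-1$, Eq. (16) has a root $\vartheta_k\in((k-1)\pi/\ell,\,k\pi/\ell)$. For $k=1$ it reads $L(\vartheta_1)=\ell$. This has a unique root, with $\vartheta_1^2<(\pi/\ell)^2$, and the eigenvector is

$$p_j=\vartheta_1^{-1}\sin\!\bigl(\vartheta_1(j-\tfrac{\ell-1}2)\bigr).$$

This vector also satisfies the boundary conditions when $\vartheta_1$ is imaginary or, as a limit, zero.

We have found $\ell-1$ distinct negative eigenvalues of $A_\ell$. The remaining one is positive, because the trace is positive. The lowest eigenvalue of $T^0_\ell$ is therefore $P(\theta)-P(\vartheta_1)$, which has the sign of $L(\theta)-L(\vartheta_1)=M_*-\ell$. For weak modulation the matrices $T^0_n$ and $T^0_{m+1}$ are fixed, so this proves (14). The case $n=1$ needs only $T_1^0>0$.

For near-critical input, uniformly for $\vartheta/\theta\in[1/2,3]$,

$$P\sim\frac{\beta\theta^2}{\vartheta^2},\qquad P'\sim-\frac{2P}{\vartheta},\qquad L\sim\frac\pi\vartheta,\qquad L'=\frac{P-L}{\vartheta}\sim-\frac L\vartheta .$$

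For $\ell\in\{n,m+1\}$ this gives $\vartheta_1\sim\theta\sim\pi/\ell$, and hence $\|p\|_2^2\sim\frac\ell2\|p\|_\infty^2$. Cauchy's mean value theorem gives

$$P(\theta)-P(\vartheta_1)\sim\frac{2\beta\,(M_*-\ell)}{\ell}.$$

Since $m+1-M_*>\zeta$, the second inequality in (14) follows.

For the first, note that $\chi(\vartheta_2)\le s\cot(\pi/2n)\to0$. Thus $\vartheta_2\sim2\theta$, and all eigenvalues of $T_n^0$ except the lowest exceed $\beta/2$. By the spectral decomposition, the diagonal entries of $(T_n^0)^{-1}$ are at most $2/(\beta\zeta)+2/\beta$. The Cauchy–Schwarz inequality $|v_j|^2\le[(T_n^0)^{-1}]_{jj}\;v^*T_n^0v$ completes the proof of (14).

#### Harmonics that remain balanced

Let $\gamma=\kappa_p/(2n)$, which tends to zero in both limits. From (3) and $(n/e)^k\le n!/(n-k)!\le n^k$,

$$\frac{\hat w_{n+k}}{\hat w_n}\le\gamma^k,\qquad \frac{\hat w_{n+1}}{\hat w_n}\ge\frac\gamma C,\qquad (e\gamma)^{-k}\le\frac{\hat w_{n-k}}{\hat w_n}\le C\gamma^{-k}. \tag{17}$$

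Here and below, the index $n-k$ is used for $0\le k\le n$, and $n+k$ for all $k\ge0$. The energy (6) thus penalizes an error in a lower harmonic far more than one in harmonic $n$.

By (14), some nonnegative measure has the coefficients $c_j$ for $|j|<n$. Its other coefficients are bounded by its mass $c_0$, while $c_{n+k}\le Cr^k$. Since $\rho$ minimizes $E$,

$$E(\rho)\le C\sum_{k\ge0}\hat w_{n+k}\,r^{2k}\le C\hat w_n .$$

Each term of (6) obeys the same bound. In particular $\hat\rho_0$ is bounded, so $|d_{n+k}|\le Cr^k$. With (17) we get

$$|d_{n-k}|\le C(e\gamma)^{k/2},\qquad |\hat R_{n-k}|\le C\hat w_n\gamma^{-k/2},\qquad |\hat R_{n+k}|\le C\hat w_n(r\gamma)^k . \tag{18}$$

For $v\in\mathbb C^\ell$ put $Q_v(x)=\sum_{j<\ell}v_je^{ijx}$. Expanding the square gives

$$\Bigl|\int|Q_v|^2d\rho-v^*T_\ell v\Bigr|\le2\|v\|_\infty^2\sum_{j=0}^{\ell-1}(\ell-j)|d_j| . \tag{19}$$

For $\ell=n$ the right side is $O(\sqrt\gamma)\|v\|_\infty^2$. By (14), $\int|Q_v|^2d\rho>0$ for every nonzero $v\in\mathbb C^n$. If there were fewer than $n$ peaks, some such $Q_v$ would vanish on all of them. Hence $M\ge n$.

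Next take $\ell=m+1$ and $v=p$. The integral in (19) is nonnegative, and the terms with $j<n$ again contribute $O(\sqrt\gamma)\|p\|_\infty^2$. By (14),

$$\max_{n\le j\le m}|d_j|\ge\eta/7 . \tag{20}$$

#### Zeros of the excess inhibition

The function $\mathcal R(z)=\sum_j\hat R_jz^j$ is holomorphic for $z\ne0$. It satisfies $\mathcal R(e^{ix})=R(x)$ and $\mathcal R(1/z)=\mathcal R(z)$. Consider it on the two circles $|z|=t$ with $t=\gamma^{-5/6}$ and $t=2\gamma^{-5/6}$, and divide by $\hat w_nz^n$. By (18):

- The terms with $0\le j<n$ sum to at most $C\sum_{k\ge1}(\gamma^{-1/2}/t)^k=O(\gamma^{1/3})$.
- The terms with $j\ge n+2$ sum to at most $C\sum_{k\ge2}(r\gamma t)^k=O(\gamma^{1/3})$.
- The term with index $-j<0$ has $t^{-2j}$ times the modulus of the term with index $j$. These terms sum to $O(t^{-2})$.

On both circles, therefore,

$$\frac{\mathcal R(z)}{\hat w_nz^n}=d_n+g\,d_{n+1}z+O(\gamma^{1/3}),\qquad g=\frac{\hat w_{n+1}}{\hat w_n}\asymp\gamma . \tag{21}$$

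If $|d_n|\ge\eta/7$, the constant term dominates, because $gt=O(\gamma^{1/6})$. Then $\mathcal R$ has winding number $n$ on either circle.

Otherwise (20) forces $m=n+1$ and $|d_{n+1}|\ge\eta/7$. The values of $g|d_{n+1}|t$ at the two radii then differ by at least $\gamma^{1/6}/C$. One of them differs from $|d_n|$ by at least half this amount. On that circle the linear expression in (21) dominates the error, and the winding number is at most $n+1=m$.

In either case, the argument principle and the symmetry $z\mapsto1/z$ show that $\mathcal R$ has at most $2m$ zeros in $1/t<|z|<t$, counted with multiplicity. Since $R\ge0$, every peak is a zero of multiplicity at least two. Hence $M\le m$.

As $\zeta$ can be arbitrarily small, we have proved

$$\boxed{\begin{gathered}M=\lfloor M_*+o(1)\rfloor\quad\text{in both limits, with }M_*\text{ given by (12).}\\[4pt] \text{For near-critical input,}\quad M=\left\lfloor\frac\pi2\sqrt{\beta\,\frac{\kappa_\mu+\kappa_p}{\kappa_\mu-\kappa_p}}-\beta+o(1)\right\rfloor .\end{gathered}} \tag{22}$$

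For sufficiently weak modulation, $M=\lfloor M_*\rfloor$ whenever $M_*$ is not an integer. The first two transitions lie at $\beta=r-1$ and $\beta=r^2-1$, where $T^0_2$ and $T^0_3$ are singular. For the value $\beta=1/4$ used in [4], weak modulation gives one peak at $r=1.3$, two at $r=1.2$, and ten at $r=1.01$.

### Positions and weights of the peaks

We now resolve the profile near the stimulus for near-critical input. Let $\tilde\rho$ be the measure $n\rho$ in the coordinate $y=nx/\pi\in(-n,n]$. For $v\in\mathbb C^n$ put $G_v(y)=Q_v(\pi y/n)/n$. By (15) and (19), uniformly for bounded $\|v\|_\infty$,

$$\int|G_v|^2d\tilde\rho=\frac{e^{-\xi_0}}{n}\,v^*T_n^0v+o(1). \tag{23}$$

If $\sum_jv_j=0$, we may replace $r^{|j-k|}$ in this quadratic form by

$$r^{|j-k|}-1=|j-k|\log r+O(n^{-2}).$$

By (13), $n^2\log r\to\pi^2\beta/2$, so these entries are $O(1/n)$.

First take $v_j=e^{-2\pi ilj/n}$, with an integer $1\le|l|\le n/2$. Then (23) is bounded uniformly in $l$, and $|G_v|\ge2/\pi$ on $[2l-1,2l+1]$. Consequently

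$$\tilde\rho([2l-1,2l+1])\le C . \tag{24}$$

Next let $F$ be smooth on $[0,1]$ with $F(0)=F(1)=0$, and take $v_j=n[F(\frac{j+1}n)-F(\frac jn)]$. Riemann sums and the identity

$$\iint|t-t'|\,F'(t)\overline{F'(t')}\,dt\,dt'=-2\int_0^1|F|^2dt$$

turn (23) into

$$\int|G_v|^2d\tilde\rho\longrightarrow\beta\int_0^1\bigl(|F'|^2-\pi^2|F|^2\bigr)dt . \tag{25}$$

The functions $G_v$ converge to $G(y)=\int_0^1F'(t)e^{i\pi yt}dt$, locally uniformly in the complex plane. All vanish at zero, so $G_v(y)/y\to G(y)/y$ as well. Summation by parts gives $|G_v(y)|\le C/|y|$ for $|y|\le n$. By (24), the region $|y|\ge Y\ge1$ therefore contributes $O(1/Y)$ to (25).

For $F(t)=\sin\pi t$ the right side of (25) is zero, and

$$|G(y)|=\left|\frac{2y\cos(\pi y/2)}{1-y^2}\right| .$$

It follows that $\int_{|y|\le2}y^2\,d\tilde\rho\to0$. It also follows that $\tilde\rho$ tends to zero on every compact set avoiding $0,\pm3,\pm5,\dots$

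For odd $k$ with $|k|\ge3$, take $F(t)=e^{-i\pi kt}-e^{-i\pi t}$. Then $|G(k)|^2=\pi^2k^2$, and $G$ vanishes at the other points $\pm3,\pm5,\dots$ The region $|y|\le2$ contributes nothing in the limit, because $|G_v|^2\le Cy^2$ there. The right side of (25) is $\beta\pi^2(k^2-1)$. The mass of $\tilde\rho$ near $k$ thus tends to $\beta(1-k^{-2})$.

Finally take $v_j=1$. Dividing (23) by $n$ gives $n^{-1}\int|G_v|^2d\tilde\rho\to1$. For any fixed $y_0>0$, the region $|y|\ge y_0$ contributes $O(1/n)$, while $|G_v|^2=1-O(y^2)$ near zero. The mass of $\rho$ in $|y|\le y_0$ therefore tends to one. Since $n/M\to1$, we obtain for near-critical input

$$\boxed{\begin{gathered}\rho\bigl([-\pi/M,\pi/M]\bigr)\to1,\\ M\rho\ \longrightarrow\ \beta\sum_{k\ \mathrm{odd}}\Bigl(1-\frac1{k^2}\Bigr)\delta_k\quad\text{in the coordinate }y=Mx/\pi .\end{gathered}} \tag{26}$$

The second limit holds against continuous functions with compact support in $\mathbb R\setminus\{0\}$.

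The response to the tuned input thus collapses onto the stimulus. Near the stimulus, the response to the untuned input concentrates on a lattice of orientations $\phi=k\pi/(2M)$ with $k$ odd. The two innermost sites, $k=\pm1$, are empty.

## Discussion

The Bessel series of the von Mises ring stays informative after it diverges. In the two limits studied, the network follows the series harmonic by harmonic for as long as nonnegative rates allow it (Eq. 18). The first harmonic that cannot be balanced sets the number of peaks (Eq. 22). The independence of the neuron model found in [4] also extends past the loss of balance, under the conditions of Eq. (10).

The result limits the correspondence between weakly modulated von Mises rings and cosine rings. With parameters matched as in [4], the cosine balance equations require only $\hat\rho_0=1+\beta$ and $\hat\rho_1=r$. For $1<r<1+\beta$, smooth positive profiles satisfy both. The von Mises ring is instead a finite sum of peaks, however weak its modulation.

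The order of limits matters. The Cauchy–Schwarz inequality gives $\max R\le\sqrt{w(0)E(\rho)}\le C\sqrt{\hat w_n}$, which is factorially small in the number of peaks. The current that separates the peaks is proportional to $\sqrt K\,R$. We therefore expect only the first few transitions to be visible at cortical in-degrees, beginning with the one in Eq. (7).

Our results concern stationary mean-field equations. We have not proved that the states are dynamically stable, or that finite spiking networks converge to them. The count for strong modulation at fixed $r$ is also not covered, because neighboring harmonics then carry comparable weights in the energy. Rings with separate excitatory and inhibitory populations generally lack this energy and will need a different argument.
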